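# Stochastic ADMM with Near-Optimal Gradient Complexity for Every Gram Smoothness Class of Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

## Abstract

SPIDER-ADMM (Huang, Chen & Huang, 2019) finds an $\epsilon$-stationary point of a linearly constrained nonconvex finite sum with $O(n+\sqrt n\,\epsilon^{-1})$ incremental first-order oracle (IFO) calls. We replace $\sqrt n$ by a quantity that is optimal, up to logarithms, for every *Gram smoothness class*. Such a class is any compact, convex, downward closed set $\mathcal S$ in which the normalized Gram matrices of the $n$ gradient differences are required to lie.

The quantity is $\Lambda=\max_k(k+1)e_k$, where $e_k$ is the best error of a randomized $k$-point quadrature rule for $\mathcal S$. Suppose that $\mathcal S$ and a bound $\Delta$ on the initial gap are known, and that the start is feasible or the constraint matrix has full row rank. For small $\epsilon$, our stochastic ADMM then uses $O(n+\Lambda\Delta\epsilon^{-1}\log^{3/2}(2n))$ expected IFO calls. Conversely, for every class, any randomized algorithm needs $\Omega(n+\Lambda\Delta\epsilon^{-1})$ calls in high dimension.

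A refined form of the upper bound never exceeds the order of the SPIDER-ADMM bound. It gives exact orders for nested sums and for sums with cancellation, where the gain can be polynomial in $n$. We also give a variant that is not told $\mathcal S$, at an additive cost polynomial in $n$ and under a nondegeneracy condition.

## 1. Introduction

The alternating direction method of multipliers (ADMM) treats a loss and its structured regularizers in separate steps. We study it for the problem

$$
\min_{x,y}\ f(x)+\sum_{j=1}^m g_j(y_j)\quad\text{s.t.}\quad Ax+\sum_{j=1}^mB_jy_j=c,\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1}
$$

where the $f_i:\mathbb R^d\to\mathbb R$ are smooth and possibly nonconvex, and the $g_j$ are convex and possibly nonsmooth.

Huang, Chen & Huang (2019) combined ADMM with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018). Their main theorem gives IFO complexity $O(n+\sqrt n\,\epsilon^{-1})$ when every $f_i$ is $L_{\max}$-smooth. Peng, Tang & Jia (2026) proved a matching lower bound for this class. A better dependence on $n$ must therefore use the way in which the losses are related to one another.

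Several relations have been studied separately:

- Tyurin et al. (2022) analyze PAGE under general unbiased samplings, using weighted smoothness constants and the Hessian variance $L_\pm$ of Szlendak et al. (2022). This is the closest upper bound to ours.
- Sokolov, Condat & Richtárik (2026) use similarity across and within groups of a nested sum.
- In convex settings, Allen-Zhu et al. (2016) use clusters, and Jadbabaie et al. (2022) use low rank induced by smoothness in the data.

These works leave two questions:

- Which property of a smoothness assumption determines the IFO complexity?
- Can one stochastic ADMM framework attain this complexity for all such assumptions?

We answer both, up to a factor $\log^{3/2}(2n)$, for all Gram smoothness classes.

**Table 1.** Bounds of the form $n+(\text{factor})\cdot\Delta/\epsilon$. Here $L$ is the smoothness constant of $f$, and $\tilde\delta_2\ge\delta_2$ is a within-group Hessian variance. The other parameters are defined in Corollary 1. Rows 2–4 concern unconstrained problems.

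| Class | Reference | Factor |
|---|---|---|
| Individually smooth | Huang et al. (2019) | $O(\sqrt n)$, constant depending on $L_{\max},A,B_j,m$ |
| Individually smooth | Peng et al. (2026) | $\Omega(\sqrt nL_{\max})$ |
| Hessian variance | Tyurin et al. (2022) | $O(L+\sqrt nL_\pm)$ |
| $n_1$ groups | Tyurin et al. (2022) | $O(n_1L+\sqrt n\tilde\delta_2)$ |
| **Any known Gram class** | Theorems 1, 2 | $\Omega(\Lambda)$ and $O(\Lambda\log^{3/2}(2n))$ |
| $n_1$ groups of size $n_2$, with $\delta_1,\delta_2\le L$ | Corollary 1 | $\Theta(L+\sqrt{n_1}\delta_1+\sqrt{n_2}\delta_2+\sqrt n\min\{\delta_2,\sqrt{n_2}\delta_1\})$ |
| Cancellation of order $H\in(0,\frac12]$ | Corollary 1 | $\Theta(n^HL)$ |

### Challenges and Contributions

There are two main difficulties. First, the best estimator for a general class can be biased and can have signed weights, and its error need not decay like $k^{-1/2}$. Second, a hard instance must respect an arbitrary correlation structure. In particular, one cannot add independent noise, or even a common function, to the losses without possibly leaving the class.

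Our contributions are as follows.

1. We give a quadrature SPIDER-ADMM for any known class (Theorem 1). Its IFO bound has an absolute constant. It needs no bounded gradients, and from a feasible start it needs no rank condition.
2. We prove a nearly matching high-dimensional lower bound for every class (Theorem 2). The key step turns a least favorable covariance for quadrature into a hard finite sum in the same class.
3. We show that the rules can be learned from $L_{\max}$ alone, for classes containing $(L_{\max}/n)^2I$. The price is an extra $L_{\max}\Delta/\epsilon+n^4$ and logarithmic factors (Theorem 3).

These are oracle complexity results. Computing good rules for a general class uses no IFO calls but may take exponential time. The rules for Corollary 1 are explicit.

### Notations

Write $y=(y_1,\dots,y_m)$, $B=[B_1,\dots,B_m]$, $g(y)=\sum_jg_j(y_j)$ and $\sigma_A=\lambda_{\min}(AA^T)$. Let $a=(1/n,\dots,1/n)^T$, $J=\lceil\log_2n\rceil$ and $\|w\|_\Sigma^2=w^T\Sigma w$. A vector is $k$-sparse if it has at most $k$ nonzero entries.

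The matrix $D(x,x')\in\mathbb R^{n\times d}$ has rows $(\nabla f_i(x)-\nabla f_i(x'))^T$. An IFO call returns $(f_i(x),\nabla f_i(x))$. Hidden constants are absolute unless stated otherwise.

## 2. Preliminaries

**Definition 1.** A point $(x,y,z)$ is $\epsilon$-stationary if

$$
\|\nabla f(x)-A^Tz\|^2+\operatorname{dist}(B^Tz,\partial g(y))^2+\|Ax+By-c\|^2\le\epsilon .
$$

Huang et al. require this inequality in expectation. Our outputs satisfy it surely.

**Definition 2.** A *Gram smoothness class* is a nonempty compact convex set $\mathcal S$ of positive semidefinite $n\times n$ matrices such that $0\preceq\Sigma'\preceq\Sigma\in\mathcal S$ implies $\Sigma'\in\mathcal S$. Define

$$
e_k=\max_{\Sigma\in\mathcal S}\ \min_{w\ k\text{-sparse}}\|w-a\|_\Sigma,\qquad L=e_0,
$$

$$
\Lambda=\max_{0\le k<n}(k+1)e_k,\qquad \bar\Lambda=\Big(L^{2/3}+\sum_{j=0}^{J-1}(2^je_{2^j})^{2/3}\Big)^{3/2}.
$$

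We assume $L>0$. The maximum defining $e_k$ is attained by upper semicontinuity. Since $e_k$ is nonincreasing,

$$
\Lambda/2\le\bar\Lambda\le(J+1)^{3/2}\Lambda. \tag{2}
$$

For a Gaussian vector with covariance $\Sigma$, the squared inner minimum is the conditional variance of its average given the best $k$ coordinates. The link between randomized and average-case quadrature is classical (see Traub et al., 1988).

**Assumption 1.** For all $x\ne x'$, we have $D(x,x')D(x,x')^T/\|x-x'\|^2\in\mathcal S$.

**Assumption 2.** Each $g_j$ is proper, closed and convex, and $f^*=\inf f$ and $g^*=\inf g$ are finite.

**Assumption 3.** We know $(x_0,y^0)$ and a finite

$$
\Delta\ge f(x_0)+g(y^0)-f^*-g^*+200L\|Ax_0+By^0-c\|^2/\sigma_A .
$$

The last term is read as zero for a feasible start. Thus a feasible start is required exactly when $A$ lacks full row rank.

Assumption 1 makes $f$ an $L$-smooth function. Individual smoothness is the class $\{\Sigma_{ii}\le L_{\max}^2\ \forall i\}$, and mean-squared smoothness bounds $\operatorname{tr}\Sigma/n$. Hessian variance bounds $\operatorname{tr}\Sigma/n-a^T\Sigma a$. More generally, any family of upper bounds on nonnegative quadratic forms in the rows of $D$ defines a class, provided the resulting set is bounded. Every smooth finite sum lies in a smallest class.

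## 3. Quadrature SPIDER-ADMM Method

A *rule* is a random vector $W\in\mathbb R^n$. It *has error at most* $\eta$ if $\mathbb E\|W-a\|_\Sigma^2\le\eta^2$ for all $\Sigma\in\mathcal S$. Computing $D(x,x')^TW$ costs $2|\operatorname{supp}W|$ IFO calls, and Assumption 1 gives

$$
\mathbb E\|D(x,x')^TW-(\nabla f(x)-\nabla f(x'))\|^2\le\eta^2\|x-x'\|^2. \tag{3}
$$

Lemma 1 below supplies unbiased rules $U_0,\dots,U_J$ with errors at most $\nu_0,\dots,\nu_J$, where $\nu_J=0$. Set

$$
S=\sum_{j<J}(2^j\nu_j/L)^{2/3},\qquad q=4+(8S)^{3/2},\qquad j(\kappa)=\min\Big\{j:\nu_j^2\le\frac{L^22^j}{8^\kappa q}\Big\}.
$$

**Algorithm 1: Gradient tracker**

1. Receive points $p_0,p_1,\dots$ one at a time. Set $\hat v_0=\nabla f(p_0)$.
2. At step $\tau\ge1$, let $2^\kappa$ be the largest power of two dividing $\tau$. Call $\kappa$ the *level* of the step.
3. Draw a fresh copy $U$ of $U_{j(\kappa)}$ and set $\hat v_\tau=\hat v_{\tau-2^\kappa}+D(p_\tau,p_{\tau-2^\kappa})^TU$.

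Nested reference points come from Zhou, Xu & Gu (2018). A binary-tree form appears in Asi et al. (2021).

To handle an arbitrary $A$, we add a penalized slack variable, as in Jiang et al. (2019). Put

$$
\alpha^2=\frac{\epsilon L}{64\Delta},\quad \sigma=\sigma_A+\alpha^2,\quad \rho=\frac{400L}{\sigma},\quad \beta=\rho\|B\|^2+L .
$$

Let $u=(x,s)$, $\tilde A=[A,\alpha I]$ and $r(u,y)=\tilde Au+By-c$. Then $\tilde A\tilde A^T\succeq\sigma I$. Phase $t$ uses a gradient estimate $v_t$ and the functions

$$
\hat f_t(u)=f(x_t)+\langle v_t,x-x_t\rangle+L\|x-x_t\|^2+L\|s\|^2,
$$

$$
\mathcal L_t(u,y,z)=\hat f_t(u)+g(y)-\langle z,r(u,y)\rangle+\tfrac\rho2\|r(u,y)\|^2 .
$$

The constant $f(x_t)$ is never computed. One ADMM step is

$$
\begin{aligned}
y^+&=\operatorname{prox}_{g/\beta}\big(y+\beta^{-1}B^T(z-\rho r(u,y))\big),\\
u^+&=\arg\min_{u'}\mathcal L_t(u',y^+,z),\\
z^+&=z-\rho r(u^+,y^+).
\end{aligned} \tag{4}
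$$

It uses one proximal map of each $g_j$ and one linear solve with a fixed matrix. It makes no IFO call. For each step, define

$$
\gamma=\tfrac\beta2\|y^+-y\|^2+\tfrac\rho2\|\tilde A(u^+-u)\|^2+\tfrac1\rho\|z^+-z\|^2,
$$

$$
\omega=\rho B^T\tilde A(u^+-u)+(\rho B^TB-\beta I)(y^+-y).
$$

Given an integer $T$, set

$$
\gamma_0=\frac{\epsilon}{16(\beta+1/\rho)},\quad K=T+\lceil2\Delta/\gamma_0\rceil,\quad M=1300T,\quad h=\frac{9\sqrt{T\Delta/L}}M .
$$

**Algorithm 2: One run of quadrature SPIDER-ADMM**

1. Start from $u=(x_0,0)$, $y=y^0$, $z=0$. Start the tracker at $x_0$ and set $v_0=\nabla f(x_0)$.
2. For $t=0,\dots,T-1$:
   - Repeat (4) until a step has $\gamma\le\gamma_0$. Denote its results by $x_{t+1},s_{t+1},y^{t+1},z_{t+1},\omega_{t+1}$.
   - Move the tracker from $x_t$ to $x_{t+1}$ in $\max\{1,\lceil\|x_{t+1}-x_t\|/h\rceil\}$ equal steps. Let $v_{t+1}$ be its last estimate.
3. Draw $t$ uniformly from $\{1,\dots,T\}$ and compute $\nabla f(x_t)$. Accept $(x_t,y^t,z_t)$ if
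$$\|\nabla f(x_t)-A^Tz_t\|^2+\|\omega_t\|^2+\|Ax_t+By^t-c\|^2\le\epsilon.$$

A run is aborted if it would exceed $K$ ADMM steps or $M$ tracker steps.

## 4. Adaptive Quadrature SPIDER-ADMM Method

Now suppose that $n\ge2$ and that only an individual smoothness bound $L_{\max}$ is known. For this variant, $L$ means $L_{\max}$ in Assumption 3 and Algorithm 2. The rules are learned by label-efficient exponential weights (Cesa-Bianchi et al., 2005).

Fix an integer $q\ge1$ and put $k_\kappa=qJ2^\kappa$. Levels with $k_\kappa\ge n$ use the exact rule $a$. Every other level keeps weights, initially equal, on the set $\mathcal R_\kappa$ of $k_\kappa$-sparse vectors with entries in $n^{-2}\mathbb Z\cap[-n-1,n+1]$.

**Algorithm 3: Adaptive tracker step at a level with $k_\kappa<n$**

1. Let $\bar D=D(p_\tau,p_{\tau-2^\kappa})/(2^\kappa hL)$, and let $\Pi$ be the projection onto the unit ball.
2. Draw $w\in\mathcal R_\kappa$ in proportion to its weight. Set $\hat v_\tau=\hat v_{\tau-2^\kappa}+2^\kappa hL\,\Pi(\bar D^Tw)$.
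3. Independently, with probability $k_\kappa/n$, *probe*: read all of $\bar D$ and multiply the weight of each $w'$ by $e^{-\operatorname{loss}(w')/4}$, where $\operatorname{loss}(w')=\|\Pi(\bar D^Tw')-\bar D^Ta\|^2$.

The adaptive method runs Algorithm 2 with this tracker for $q=1,2,4,\dots$, using $T=\lceil4000L\Delta/\epsilon+n^4/q^2\rceil$, until a run accepts.

## 5. Convergence Analysis

All proofs are in Appendix A.

### 5.1. Convergence Analysis of Quadrature SPIDER-ADMM

**Lemma 1.** For every $\eta>e_k$, there is a $k$-sparse rule with error at most $\eta$. Moreover, there are rules $U_0,\dots,U_J$ with $\mathbb EU_j=a$, $\mathbb E|\operatorname{supp}U_j|\le5\cdot2^j$ and errors at most $\nu_j$, where $\nu_J=0$ and $\sum_j(2^j\nu_j)^{2/3}=O(\bar\Lambda^{2/3})$.

**Lemma 2.** Under Assumption 1, consider any adaptively chosen path with at most $M$ steps, each of length at most $h$. Algorithm 1 makes $O(n+M\bar\Lambda/L)$ expected IFO calls, and

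$$
\mathbb E\sum_\tau\|\hat v_\tau-\nabla f(p_\tau)\|^2\le ML^2h^2. \tag{5}
$$

The next two lemmas use only Assumptions 2–3 and the $L$-smoothness of $f$.

**Lemma 3.** Consider Algorithm 2 without its two caps. Let $\xi_t=v_t-\nabla f(x_t)$ and $\ell_t=\|x_{t+1}-x_t\|$, and let $\Gamma_t$ be the sum of $\gamma$ over phase $t$. Every phase is finite, and for $t\ge1$,

$$
\frac L2\|s_t\|^2+\sum_{t'<t}\Big(\Gamma_{t'}+\frac L{10}\ell_{t'}^2\Big)\le1.02\Delta+\frac{1.24}L\sum_{t'<t}\|\xi_{t'}\|^2. \tag{6}
$$

**Lemma 4.** Every accepted point is $\epsilon$-stationary. If $T\ge4000L\Delta/\epsilon$ and the tracker satisfies (5), a run accepts with probability at least $3/4$.

**Theorem 1.** Suppose Assumptions 1–3 hold, $\mathcal S$ is known, and $0<\epsilon\le L\Delta$. Repeat Algorithm 2 with $T=\lceil4000L\Delta/\epsilon\rceil$ until it accepts. The output is $\epsilon$-stationary, and the expected number of IFO calls is

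$$
O\Big(n+\frac{\bar\Lambda\Delta}\epsilon\Big)\le O\Big(n+\frac{\Lambda\Delta}\epsilon\log^{3/2}(2n)\Big).
$$

The expected number of ADMM steps is $O\big((L+L\|B\|^2/\sigma+\sigma/L)\Delta/\epsilon\big)$.

**Remark 1.** For fixed problem data, the number of ADMM steps is $O(\epsilon^{-1})$ if $A$ has full row rank and $O(\epsilon^{-2})$ otherwise. Huang et al. also state $O(\epsilon^{-1})$ steps for full column rank, which we do not claim. Their argument recovers $z$ from $A^Tz$, and this requires $z\in\operatorname{range}(A)$. Our IFO bound is the same in both cases.

### 5.2. Lower Bound for Every Class

**Lemma 5.** Let $\Sigma\in\mathcal S$ attain $e_k>0$. Put $V=a^T\Sigma a$, $b=\Sigma a/V$ and $\Sigma_0=\Sigma-Vbb^T$. Then $V\ge e_k^2$, $a^Tb=1$, $\Sigma_0\succeq0$ and $\Sigma_0a=0$. For every index set $I$ with $|I|\le k$, there is a vector $\chi_I$ with

$$
b_I=((\Sigma_0)_{II})^{1/2}\chi_I,\qquad \|\chi_I\|\le1/e_k .
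$$

Thus noise with covariance $\Sigma_0$ cancels exactly in the full average. Yet it masks a shift of the average by a small multiple of $e_k$ from any $k$ coordinates.

**Theorem 2.** Let $\mathcal S$ be any Gram smoothness class and let $0<\epsilon\le L\Delta/3$. Suppose a randomized algorithm makes at most $Q$ IFO calls and, in every dimension, returns an $\epsilon$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1–3. Then

$$
Q=\Omega(n+\Lambda\Delta/\epsilon).
$$

This holds even if the algorithm knows $\mathcal S$, and even for $A=I$, $B=-I$, $c=0$, $g=0$.

**Remark 2.** By Markov's inequality, the same bound holds for the expected cost of algorithms that always succeed. Theorem 1 is therefore optimal within $O(\log^{3/2}(2n))$ for every class, and within a constant whenever $\bar\Lambda=O(\Lambda)$.

**Corollary 1.** For each class below and $\epsilon\le L\Delta/3$, the dimension-free IFO complexity under Assumptions 2–3 is $\Theta(n+\Lambda\Delta/\epsilon)$.

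**(a) Individual smoothness.** If each $f_i$ is $L$-smooth, then $\Lambda\asymp\sqrt nL$.

**(b) Nested sums.** Split the losses into $n_1$ known groups of size $n_2$. Let $d_i$ be the rows of $D(x,x')/\|x-x'\|$, let $\bar d_{(i)}$ be the mean over the group of $i$, and let $\bar d$ be the overall mean. Require

$$
\|\bar d\|\le L,\qquad\frac1n\sum_i\|\bar d_{(i)}-\bar d\|^2\le\delta_1^2,\qquad\frac1n\sum_i\|d_i-\bar d_{(i)}\|^2\le\delta_2^2,
$$

with $\delta_1,\delta_2\le L$. Then

$$
\Lambda\asymp L+\sqrt{n_1}\,\delta_1+\sqrt{n_2}\,\delta_2+\sqrt n\min\{\delta_2,\sqrt{n_2}\,\delta_1\}.
$$

**(c) Cancellation.** Fix $H\in(0,1/2]$. Require $f$ to be $L$-smooth and $\sum_{i\in I}(f_i-f)$ to be $L|I|^H$-smooth for every interval $I$ of indices. Then $\Lambda\asymp n^HL$. Here the constants may depend on $H$.

**Remark 3.** The quantity $\bar\Lambda$ is monotone in $\mathcal S$. By the proof of (a), Theorem 1 never exceeds $O(n+\sqrt nL_{\max}\Delta/\epsilon)$ on a subclass of the individually smooth class.

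In (b), the choice $n_1=n_2$, $\delta_2=L$, $\delta_1=L/\sqrt n$ gives the factor $n^{1/4}L$, whereas the earlier upper bounds in Table 1 have order $\sqrt n$.

Class (c) contains $f_i=f+h_i-h_{i-1}$ for any $L$-smooth $f$ and arbitrary $L/2$-smooth functions $h_i$ with $h_0=h_n$. Its speedup therefore does not require similar or clustered losses.

### 5.3. Convergence Analysis of the Adaptive Method

**Lemma 6.** Suppose each $f_i$ is $L_{\max}$-smooth, Assumption 1 holds, and $(L_{\max}/n)^2I\in\mathcal S$. On any adaptive path with at most $M$ steps of length at most $h$, the adaptive tracker makes $O(n+qJ^2M)$ expected IFO calls. There is an absolute $C$ such that it satisfies (5), with $L=L_{\max}$, whenever $M\ge n^4/q^2$ and $q\ge C(1+\Lambda/L_{\max})$.

**Theorem 3.** Let $n\ge2$, let each $f_i$ be $L_{\max}$-smooth, and suppose Assumptions 2–3 hold with $L=L_{\max}$ and $0<\epsilon\le L_{\max}\Delta$. The adaptive method returns an $\epsilon$-stationary point. Simultaneously for every class $\mathcal S$ that satisfies Assumption 1 and contains $(L_{\max}/n)^2I$, its expected IFO cost is

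$$
O\Big(\Big(n^4+\frac{(L_{\max}+\Lambda(\mathcal S))\Delta}{\epsilon}\Big)\log^2n\Big).
$$

**Remark 4.** When $L_{\max}\Delta/\epsilon\ge n^4$, this single method is optimal within $O(\log^2n)$ for every subclass of the individually smooth class that contains $(L_{\max}/n)^2I$ and has $\Lambda\ge L_{\max}$. We do not claim that $n^4$ is sharp.

## 6. Conclusion

Up to a factor $\log^{3/2}(2n)$, the dimension-free IFO complexity of (1) over a known Gram smoothness class is determined by its quadrature errors. The $\sqrt n$ of SPIDER-ADMM corresponds to the Monte Carlo rate $e_k\asymp L/\sqrt k$ for $1\le k\le n/2$. We leave open the exact logarithmic factor for a general class and the least cost of learning the class.

## A. Theoretical Analysis

### A.1. Convergence Analysis of Quadrature SPIDER-ADMM

**Proof of Lemma 1.** Let $\mathcal Q$ be the convex hull of the matrices $(w-a)(w-a)^T$ over $k$-sparse $w$. For a bilinear function on two convex sets, one of them compact, the infimum and supremum can be exchanged (Sion, 1958). Hence

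$$
\inf_{Q\in\mathcal Q}\max_{\Sigma\in\mathcal S}\langle Q,\Sigma\rangle=\max_{\Sigma\in\mathcal S}\inf_{Q\in\mathcal Q}\langle Q,\Sigma\rangle=e_k^2 .
$$

Each element of $\mathcal Q$ describes a $k$-sparse rule, which proves the first claim.

For $j<J$, choose a $2^j$-sparse rule $W_j$ with error at most $\eta_j=e_{2^j}+4^{-j}L$. Set $W_J=a$ and $\eta_J=0$. We remove the bias by randomized telescoping (Rhee & Glynn, 2015):

$$
U_j=W_j+\sum_{l=j+1}^J\frac{X_l}{\pi_l}(W_l-W_{l-1}),\qquad \pi_l=2^{-3(l-j)/2}.
$$

Here the $X_l\sim\operatorname{Bernoulli}(\pi_l)$ are independent of each other and of the $W_l$. Given the $W_l$, the mean of $U_j$ is $a$. Therefore, for $\Sigma\in\mathcal S$,

$$
\mathbb E\|U_j-a\|_\Sigma^2\le\sum_{l>j}\frac{2(\eta_l^2+\eta_{l-1}^2)}{\pi_l}\le8\sum_{l\ge j}2^{3(l-j)/2}\eta_l^2=:\nu_j^2 .
$$

The expected support size is at most $2^j+\sum_{l>j}\pi_l(2^l+2^{l-1})\le5\cdot2^j$. Subadditivity of the cube root gives

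$$
(2^j\nu_j)^{2/3}\le2\sum_{l\ge j}2^{-(l-j)/6}(2^l\eta_l)^{2/3}.
$$

Sum over $j$ and use $(2^l\eta_l)^{2/3}\le(2^le_{2^l})^{2/3}+(2^{-l}L)^{2/3}$. ∎

**Proof of Lemma 2.** If $j(\kappa)=j+1$, minimality gives $2^{-\kappa}<(q\nu_j^2/(L^22^j))^{1/3}$. The sum of $2^{-\kappa}$ over all such $\kappa$ is at most twice this bound. The levels with $j(\kappa)=0$ contribute at most $2$ to the next sum. Thus

$$
\sum_{\kappa\ge0}2^{j(\kappa)-\kappa}\le2+4q^{1/3}S\le q. \tag{7}
$$

At most $M/2^\kappa$ steps have level $\kappa$. The expected cost is therefore at most $n+10qM$, and $q=O(\bar\Lambda/L)$ by Lemma 1.

If the path ends early, extend it to $M$ steps by repeating its last point. The fresh error $D^T(U-a)$ of a step has conditional mean zero. At level $\kappa$, its second moment is at most $4^\kappa h^2\nu_{j(\kappa)}^2$ by (3). The error introduced at step $\tau$ enters only $\hat v_\tau,\dots,\hat v_{\tau+2^\kappa-1}$. By orthogonality of martingale differences and (7), the left side of (5) is at most

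$$
Mh^2\sum_\kappa4^\kappa\nu_{j(\kappa)}^2\le\frac{ML^2h^2}{q}\sum_\kappa2^{j(\kappa)-\kappa}\le ML^2h^2.\qquad∎
$$

**Proof of Lemma 3.** *One step.* The three updates in (4) change $\mathcal L_t$ as follows:

- The $y$-update lowers it by at least $\frac\beta2\|y^+-y\|^2$, since $g$ is convex and $\beta\ge\rho\|B\|^2$.
- The $u$-update lowers it by $L\|u^+-u\|^2+\frac\rho2\|\tilde A(u^+-u)\|^2$.
- The $z$-update raises it by $\|z^+-z\|^2/\rho$.

Optimality of $u^+$ gives

$$
\tilde A^Tz^+=\nabla\hat f_t(u^+). \tag{8}
$$

Put $\zeta=\nabla\hat f_t(u)-\tilde A^Tz$. Then $\tilde A^T(z^+-z)=2L(u^+-u)+\zeta$. Since $\rho\sigma=400L$,

$$
\frac2\rho\|z^+-z\|^2\le\frac L{25}\|u^+-u\|^2+\frac{\|\zeta\|^2}{100L}.
$$

So one step changes $\mathcal L_t$ by at most $-\gamma+\|\zeta\|^2/(100L)$.

*One phase.* By (8), $\zeta=0$ except at the first step of a phase, where we call it $\zeta_t$. After any step,

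$$
-\langle z,r\rangle+\tfrac\rho2\|r\|^2\ge-\frac{\|z\|^2}{2\rho}\ge-\frac{\|\nabla\hat f_t(u)\|^2}{800L}. \tag{9}
$$

As $\|\nabla\hat f_t\|^2=4L(\hat f_t-\min\hat f_t)$, this gives $\mathcal L_t\ge\min\hat f_t+g^*$. Hence the phase is finite.

*Between phases.* We have $\|\zeta_0\|^2=\|\nabla f(x_0)\|^2\le2L\Delta$. For $t\ge1$, we have $\zeta_t=(v_t-v_{t-1}-2L(x_t-x_{t-1}),0)$, so

$$
\|\zeta_t\|^2\le11\big(\|\xi_t\|^2+\|\xi_{t-1}\|^2+L^2\ell_{t-1}^2\big).
$$

At the end of phase $t$, replacing $\mathcal L_t$ by $\mathcal L_{t+1}$ changes the value by

$$
f(x_{t+1})-f(x_t)-\langle v_t,x_{t+1}-x_t\rangle-L\ell_t^2\le-\tfrac L4\ell_t^2+\|\xi_t\|^2/L .
$$

Define the Lyapunov function $R_t=\mathcal L_t((x_t,s_t),y^t,z_t)-f^*-g^*$. Assumption 3 gives $R_0\le\Delta$. Summing the preceding estimates yields

$$
R_t+\sum_{t'<t}(\Gamma_{t'}+0.14L\ell_{t'}^2)\le1.02\Delta+\frac{1.22}L\sum_{t'<t}\|\xi_{t'}\|^2. \tag{10}
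$$

Finally,

$$
\|\nabla\hat f_{t-1}(x_t,s_t)\|^2\le11\big(\|\nabla f(x_t)\|^2+\|\xi_{t-1}\|^2+L^2\ell_{t-1}^2\big)+4L^2\|s_t\|^2 .
$$

Apply (9) at the end of phase $t-1$ and use $\|\nabla f\|^2\le2L(f-f^*)$. This gives

$$
R_t\ge\tfrac L2\|s_t\|^2-0.014\big(\|\xi_{t-1}\|^2/L+L\ell_{t-1}^2\big).
$$

Together with (10), this proves (6). ∎

**Proof of Lemma 4.** Optimality of $y^+$ gives $B^T(z-\rho r(u,y))-\beta(y^+-y)\in\partial g(y^+)$. Equivalently, $\omega\in\partial g(y^+)-B^Tz^+$. So an accepted point is $\epsilon$-stationary.

We have $ML^2h^2=81L\Delta/1300\le L\Delta/16$. By (5) and Markov's inequality, with probability at least $7/8$ the squared errors of all computed estimates sum to at most $L\Delta/2$. We work on this event, on which the right side of (6) is at most $2\Delta$.

Suppose the run is aborted in phase $t$. Complete the ADMM steps of that phase hypothetically and apply (6) at $t+1$, which involves only estimates already computed. The number of ADMM steps is at most $T+2\Delta/\gamma_0\le K$. The number of tracker steps needed to reach $x_{t+1}$ is at most $T+\sqrt{20T\Delta/L}/h\le M$. This is a contradiction, so no abort occurs.

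At the end of every phase,

$$
\|\omega_t\|^2\le4\beta\gamma_0\le\epsilon/4,\qquad\|r\|^2\le\gamma_0/\rho\le\epsilon/16,\qquad\alpha^2\|s_t\|^2\le\epsilon/16 .
$$

Thus $\|Ax_t+By^t-c\|^2\le\epsilon/4$. By (8) and (6),

$$
\frac1T\sum_{t=1}^T\|\nabla f(x_t)-A^Tz_t\|^2\le\frac{10}T\sum_{t<T}\big(\|\xi_t\|^2+L^2\ell_t^2\big)\le\frac{205L\Delta}T\le\frac\epsilon{16}.
$$

The selected term is therefore at most $\epsilon/2$ with probability at least $7/8$. The run accepts with probability at least $(7/8)^2>3/4$. ∎

**Proof of Theorem 1.** The runs are independent, and by Lemmas 2 and 4 their expected number is at most $4/3$. Each run uses at most $K$ ADMM steps. Its expected IFO cost, including the final test, is $O(n+M\bar\Lambda/L)$ with $M=O(L\Delta/\epsilon)$. Wald's identity and (2) finish the proof. ∎

### A.2. Proof of the Lower Bound

**Proof of Lemma 5.** Taking $w=0$ gives $V\ge e_k^2$. The identities $a^Tb=1$ and $\Sigma_0a=0$ are immediate, and Cauchy–Schwarz gives $\Sigma_0\succeq0$.

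If $w$ is $k$-sparse and $w^Tb=1$, then

$$
e_k^2\le\|w-a\|_\Sigma^2=V(w^Tb-1)^2+\|w-a\|_{\Sigma_0}^2=\|w\|_{\Sigma_0}^2 .
$$

By homogeneity, $|w^Tb|\le\|w\|_{\Sigma_0}/e_k$ for all $w$ supported on $I$. So the functional $((\Sigma_0)_{II})^{1/2}w_I\mapsto w_I^Tb_I$ is well defined and has norm at most $1/e_k$. Let $\chi_I$ be its representing vector. ∎

**Proof of Theorem 2.** Take $A=I$, $B=-I$, $c=0$, $g=0$ and $x_0=y^0=0$. An $\epsilon$-stationary point then satisfies $\|\nabla f(x)\|^2\le2\epsilon$.

*Step 1: the term $n$.* Apply Lemma 5 with $k=0$, so that $V=L^2$. Choose an index $i_*$ and a sign $\theta$ uniformly, and on $\mathbb R$ set

$$
f_i(x)=\tfrac L2b_ix^2+n\theta\sqrt{L\Delta}\,x\,\mathbf 1\{i=i_*\}.
$$

The Gram matrix is $L^2bb^T\preceq\Sigma$, and the initial gap is $\Delta/2$. Since $2\epsilon<L\Delta$, no output is correct for both signs. With at most $n/4$ calls, the algorithm misses $i_*$ with probability at least $3/4$, and so fails with probability at least $3/8$. Hence $Q>n/4$.

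*Step 2: the hard instance.* We use a chain in the style of Carmon et al. (2020), with hidden sign vectors, a radial map and flat gates as in Peng et al. (2026). The new ingredient is a Gaussian table adapted to $\mathcal S$, which replaces their biased sign table.

Fix $k<n$ attaining $\Lambda$, take $\Sigma,b,\Sigma_0$ from Lemma 5, and put $\varrho=e_k/8$. Let $N\ge1$, and let $P$ be a large integer.

Independently for $t=1,\dots,N$, draw $\theta_t$ uniformly from $\{\pm1\}^P$ and a standard Gaussian matrix $Z_t\in\mathbb R^{n\times P}$. Set

$$
G_t=\varrho\,b\theta_t^T+\Sigma_0^{1/2}Z_t ,
$$

and write $G_{t,i}$ for its $i$-th row.

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[1/2,\infty)$, and has $\psi'\le8$. Let $\varphi(v)=v/\sqrt{1+\|v\|^2}$. For $x=(x^1,\dots,x^N)\in(\mathbb R^P)^N$, put $\mu_0=1$ and $\mu_t=\langle\theta_t,\varphi(x^t)\rangle/\sqrt P$. Define

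$$
F_i(x)=\frac{\varrho b_i}{32}\|x\|^2-\sum_{t=1}^N\psi(\mu_{t-1})\Big(\varrho b_i+\frac{\langle G_{t,i},\varphi(x^t)\rangle}{\sqrt P}\Big). \tag{11}
$$

Since $a^Tb=1$ and $a^TG_t=\varrho\theta_t^T$, the average of the $F_i$ is $\varrho\Phi$, where

$$
\Phi(x)=\frac{\|x\|^2}{32}-\sum_{t=1}^N\psi(\mu_{t-1})(1+\mu_t),\qquad \Phi(0)-\inf\Phi\le2N .
$$

*Step 3: the Gram condition.* Let $\mathcal E$ be the event $\max_t\|Z_t\|\le2\sqrt P$. The bound $\Pr(\|Z_t\|>\sqrt P+\sqrt n+s)\le e^{-s^2/2}$ (Davidson & Szarek, 2001) gives $\Pr(\mathcal E)\ge0.9$ for large $P$.

On $\mathcal E$, every $w\in\mathbb R^n$ satisfies

$$
\varrho|w^Tb|\le\|w\|_\Sigma,\qquad\|G_t^Tw\|/\sqrt P\le3\|w\|_\Sigma .
$$

The maps $\psi$ and $\varphi$ and their first two derivatives are bounded by absolute constants. So each summand of $\sum_iw_iF_i$ has Hessian norm $O(\|w\|_\Sigma)$. Summands with even $t$ act on disjoint blocks, as do those with odd $t$. Hence $\sum_iw_iF_i$ is $C_0\|w\|_\Sigma$-smooth for an absolute constant $C_0$.

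This holds for all $w$, so every normalized Gram matrix of $(F_i)$ is at most $C_0^2\Sigma$ in the semidefinite order.

*Step 4: if $\mu_N<1/2$, then $\|\nabla\Phi\|\ge1/16$.* Take the first $t$ with $\mu:=\mu_t<1/2$, so that $\psi(\mu_{t-1})=1$. Write $\lambda=\sqrt{1+\|x^t\|^2}$, $\varphi=\varphi(x^t)$ and $\hat\theta=\theta_t/\sqrt P$. The gradient in block $t$ is

$$
\nabla_t\Phi=\frac\lambda{16}\varphi-\frac{c_t}\lambda(\hat\theta-\mu\varphi).
$$

Here $c_t=1+\psi'(\mu)(1+\mu_{t+1})\in[1,17]$ for $t<N$, and $c_N=1$.

If $\lambda\ge4$, then

$$
\langle\varphi,\nabla_t\Phi\rangle=\frac{\lambda-1/\lambda}{16}-\frac{c_t\mu}{\lambda^3}\ge\frac{15}{64}-\frac{17}{128}>\frac1{16}.
$$

If $\lambda<4$, use $-\langle\hat\theta,\nabla_t\Phi\rangle=c_t(1-\mu^2)/\lambda-\lambda\mu/16$. For $0\le\mu<1/2$, this is at least $3/16-1/8=1/16$. For $-1<\mu<0$, it is at least $(1-\mu^2+|\mu|)/16\ge1/16$. Since $\|\varphi\|\le1$ and $\|\hat\theta\|=1$, the claim follows.

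*Step 5: each link costs $k+1$ calls.* Suppose $Q<(k+1)N$, and count the output as one more query. Divide the queries into consecutive stages of $k+1$ queries. Simulate the algorithm, answering queries in stage $t$ with the sum in (11) truncated after its $t$-th term.

Fix a query in stage $t$ and an index $t'\ge t$. Condition on the algorithm's seed and on all pairs $(\theta_l,Z_l)$ with $l\ne t'$. The earlier answers depend on $(\theta_{t'},Z_{t'})$ only through at most $k$ rows of $G_{t'}$.

For each $I$ with $|I|\le k$, define $x_I$ to be this query if the simulation has read only rows of $G_{t'}$ in $I$, and $0$ otherwise. Then $x_I$ is a function of the rows in $I$, and the actual query equals $x_I$ for some $I$.

By Lemma 5, these rows have the same joint law with $\theta_{t'}$ as $((\Sigma_0)_{II})^{1/2}Y$, where

$$
Y=\varrho\,\chi_I\theta_{t'}^T+Z'
$$

and $Z'$ is standard Gaussian. Compare this with the null law $Y=Z'$.

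- Under the null law, $x_I$ is independent of $\theta_{t'}$. Hoeffding's inequality bounds the probability of $\mu_{t'}(x_I)>1/4$ by $e^{-P/32}$.
- The likelihood ratio has second moment $\exp(P\varrho^2\|\chi_I\|^2)\le e^{P/64}$ under the null law.

Cauchy–Schwarz now gives

$$
\Pr\big(\mu_{t'}(x_I)>1/4\big)\le e^{P/128}e^{-P/64}=e^{-P/128}.
$$

Choose $P$ so large that also $(k+1)N^22^ne^{-P/128}\le0.1$. With probability at least $0.9$, every query in every stage $t$ then has $\mu_{t'}\le1/4$ for all $t'\ge t$. On this event, the omitted terms have zero value and zero gradient at the queries. The simulation therefore equals the real interaction, and the output has $\mu_N\le1/4$.

*Step 6: scaling.* Set

$$
f_i(x)=\frac{R^2}{C_0}F_i(x/R),\qquad R=\frac{32C_0\sqrt\epsilon}\varrho,\qquad N=\Big\lfloor\frac{\varrho\Delta}{2048C_0\epsilon}\Big\rfloor ,
$$

and suppose $N\ge1$. On $\mathcal E$, Assumption 1 holds by Step 3 and downward closure. The initial gap is at most $2N\varrho R^2/C_0\le\Delta$.

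If $Q<(k+1)N$, Steps 4 and 5 show that the output has $\|\nabla f\|\ge2\sqrt\epsilon$ with probability at least $0.9$. But the algorithm must succeed with probability at least $\frac23\Pr(\mathcal E)\ge0.6$, a contradiction.

Thus $Q\ge(k+1)N$, which also holds trivially if $N=0$. Consequently,

$$
Q\ge\frac{\Lambda\Delta}{16384\,C_0\,\epsilon}-n .
$$

Combining this with $Q>n/4$ proves the theorem. ∎

**Proof of Corollary 1.** We bound $\bar\Lambda$ from above and $\Lambda$ from below by the stated expression. Then (2) and Theorems 1–2 give the result. We use two facts.

First, a $k$-sparse rule with error at most $\eta$ shows that $e_k\le\eta$.

Second, suppose $\mathcal S$ contains the covariance of $N$ independent variables of variance $\varsigma^2$, each repeated $n/N$ times. Call this a *witness* $(N,\varsigma)$. Then $e_k^2\ge\varsigma^2(N-k)/N^2$, and $k=\lfloor N/2\rfloor$ gives $\Lambda\ge\varsigma\sqrt{N/8}$. All three classes contain the witness $(1,L)$, so $e_0=L$.

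(a) Uniform sampling gives $e_k\le L/\sqrt k$, so $\bar\Lambda=O(\sqrt nL)$ by a geometric sum. The witness $(n,L)$ gives the lower bound.

(b) We use three rules:

- Uniform sampling gives $e_k^2\le(\delta_1^2+\delta_2^2)/k$.
- For $k\ge n_1$, drawing $\lfloor k/n_1\rfloor$ losses from each group gives $e_k^2\le2\delta_2^2/k$.
- For $k\ge n_2$, drawing $\lfloor k/n_2\rfloor$ whole groups gives $e_k^2\le2n_2\delta_1^2/k$.

Combining the first rule with either of the others yields

$$
\bar\Lambda=O\Big(L+\min\big\{\sqrt{n_1}\delta_1+\sqrt n\delta_2,\ \sqrt{n_2}\delta_2+\sqrt{nn_2}\,\delta_1\big\}\Big).
$$

This is at most a constant times the stated expression. The lower bound follows from three witnesses:

- $(n_1,\delta_1)$, with one variable per group;
- $(n_2,\delta_2)$, with the same $n_2$ variables in every group;
- $(n,\min\{\delta_2,\sqrt{n_2}\delta_1\})$, with all coordinates independent.

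(c) Averaging $k$ consecutive losses gives $e_k\le Lk^{H-1}$, so $\bar\Lambda=O_H(n^HL)$. The witness $(n,Ln^{H-1/2})$ belongs to the class, because $n^{2H-1}\|\mathbf 1_I-|I|a\|^2\le n^{2H-1}|I|\le|I|^{2H}$. ∎

### A.3. Convergence Analysis of the Adaptive Method

Throughout this subsection, $L=L_{\max}$.

**Proof of Lemma 6.** At most $J$ levels are inexact, and they satisfy $2^\kappa<n/(qJ)$. A step at such a level costs at most $4k_\kappa$ expected calls, for a total of at most $4qJ^2M$. The exact levels cost at most $\sum_{2^\kappa\ge n/(qJ)}2nM/2^\kappa\le4qJM$. This proves the cost bound.

Fix an inexact level, and put $k=k_\kappa$ and $\eta=e_k/L+1/n\le(1+\Lambda/L)/k$. The rows of $\bar D$ have norm at most $1$, and $L^2\bar D\bar D^T\in\mathcal S$. All losses lie in $[0,4]$.

By Lemma 1, there is a $k$-sparse rule $W$ with error at most $L\eta$. Since $(L/n)^2I\in\mathcal S$, Markov's inequality gives $\Pr(\|W-a\|>n)\le\eta^2$. On that event replace $W$ by $0$, whose loss is at most $1$. Otherwise, round its entries toward zero to multiples of $n^{-2}$, which changes $\bar D^TW$ by at most $1/n\le\eta$. The resulting distribution on $\mathcal R_\kappa$ has expected loss at most $5\eta^2$ for every possible $\bar D$.

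Let $\overline{\operatorname{loss}}$ denote the mean loss under the current weights. Since $e^{-x}\le1-x/2$ on $[0,1]$, a probe multiplies the total weight by at most $e^{-\overline{\operatorname{loss}}/8}$. Comparing the total weight with that of the best vector gives

$$
\sum_{\text{probes}}\overline{\operatorname{loss}}\le8\ln|\mathcal R_\kappa|+2\min_w\sum_{\text{probes}}\operatorname{loss}(w)\le8\ln|\mathcal R_\kappa|+10\eta^2\,\#\{\text{probes}\}.
$$

Each probe is an independent coin with probability $k/n$, and $\ln|\mathcal R_\kappa|=O(kJ)$. So the expected total loss at this level is at most $O(nJ)+10\eta^2M/2^\kappa$.

Each estimate contains at most one error from each of the at most $J$ inexact levels. Each level-$\kappa$ error enters at most $2^\kappa$ estimates. By Cauchy–Schwarz, the left side of (5) is at most

$$
JL^2h^2\sum_{\kappa\text{ inexact}}8^\kappa\Big(O(nJ)+\frac{10M(1+\Lambda/L)^2}{2^\kappa k_\kappa^2}\Big)\le L^2h^2\Big(O\Big(\frac{n^4}{q^3}\Big)+\frac{10M(1+\Lambda/L)^2}{q^2}\Big).
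$$

This is at most $ML^2h^2$ under the stated conditions, for a large enough absolute $C$. ∎

**Proof of Theorem 3.** By Lemma 6, the run with parameter $q$ has expected cost $O\big(J^2(n^4/q+qL\Delta/\epsilon)\big)$. The additive $n$ is absorbed because $n\le n^4/q+q$.

Let $q_*$ be the least power of two that is at least $C(1+\Lambda/L)$. By Lemmas 4 and 6, each run with $q\ge q_*$ fails with probability at most $1/4$. The run with parameter $2^jq_*$ is therefore reached with probability at most $4^{-j}$.

Summing the geometric series gives total expected cost $O\big(J^2(n^4+q_*L\Delta/\epsilon)\big)$, which is the stated bound. The method does not use $\mathcal S$, so the bound holds for all admissible classes at once. ∎
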